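\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\init}{\mathit{Init}}
\newcommand{\safe}{\mathit{Safe}}
\newcommand{\goal}{\mathit{Goal}}
\newcommand{\Inv}{\mathit{Inv}}
\newcommand{\post}{\mathit{post}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\def\C{\mathcal{C}}
\def\U{\mathcal{U}}
\def\X{\mathcal{X}}

\begin{document}

\title{\LARGE\bf Look-up Table Synthesis on Grids for Bounded-Step Piecewise Linear Systems: Tight Bounds under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Wang, Mitra, Dullerud and Chaudhuri synthesize a look-up table, an invariant and a ranking function for a reach-avoid problem by solving a sequence of SMT queries. We determine the optimal cost of one query, assuming the Exponential Time Hypothesis (ETH), for uniform grids in fixed dimension $n\ge2$ with bounded steps, boundedly many input values and fixed induction depth. If the table has $N$ cells, each carrying one rank and refined into $r$ pieces, the cost is $2^{\Theta(\min\{N,\,N^{1-1/n}(r+\log N)\})}$, under mild regularity conditions on $r$. The logarithm is needed already on robust instances of the single integrator with one specially constructed finite input set. For that plant, tolerating a small adversarial disturbance costs $2^{\Theta(N^{1-1/n}\log N)}$ with any method of proof, whereas the undisturbed problem without a proof template costs only $2^{\Theta(N^{1-1/n})}$.
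\end{abstract}

\section{Introduction}

A look-up table controller sees only which cell of a grid contains the state. Consider a point moving in a square that is divided into $N$ unit cells:
\begin{equation}\label{eq:int}
x_{t+1}=x_t+\vu(x_t)+d_t,\qquad |d_t|\le\delta .
\end{equation}
Here $\vu$ is constant on each cell and takes values in a fixed finite set, and $d_t$ is a disturbance. We want every trajectory from an initial set to stay safe and to reach a goal. Trying all tables takes time $2^{O(N)}$. Since steps are short, one can instead sweep a line across the square and remember only the $O(\sqrt N)$ cells near it. An invariant needs $O(1)$ bits for each such cell and a ranking function needs $O(\log N)$, so the sweep takes time $2^{O(\sqrt N\log N)}$. In many geometric problems a logarithm of this kind can be removed. We show that this one cannot, unless ETH fails.

The question comes from the algorithm of Huang et al.~\cite{huang}, which uses two partitions. The controller and the ranking function are constant on the cells of a fixed table. The invariant is built from the pieces of a finer partition. Each round submits a strengthened and a weakened set of proof rules to an SMT solver, and then refines the pieces if neither answer is conclusive. We ask how fast a round could be, with any encoding and any solver.

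Our results concern uniform grids in fixed dimension $n\ge2$, with bounded steps and boundedly many inputs. The lower bounds assume ETH, and the algorithms are unconditional.

First, with fixed induction depth and $r$ pieces per cell, where $r$ varies regularly with $N$, the optimal exponent for a round is
\begin{equation}\label{eq:E}
E=\min\{N,\;N^{1-1/n}(r+\log N)\}
\end{equation}
up to a constant factor (Theorem~\ref{thm:round}). Thus refinement does not change the order of the exponent until $r$ reaches $\log N$. Once $r$ reaches $N^{1/n}$, trying all tables has an exponent of optimal order.

Second, the logarithm is forced by the integrator~\eqref{eq:int} with a suitable input set, on instances that are robust in the sense of~\cite{huang} with the fixed margin $1/20$ (Theorem~\ref{thm:hard}).

Third, changing the proof template does not help if the controller has to tolerate disturbances. For the same plant, the optimal exponent for deciding whether any table works is $N^{1-1/n}\log N$ for small fixed $\delta>0$, and $N^{1-1/n}$ for $\delta=0$ (Theorem~\ref{thm:free}).

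The main difficulty is that a cut through the grid meets only $O(N^{1-1/n})$ cells, each of which holds $O(1)$ bits of the table. A hard instance must pass $\log N$ times as much information across the cut. We store this information in the order of the ranks, and use a two-level layout to make room for encoding and decoding it.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:acyc} carries out this idea for directed graphs, and Section~\ref{sec:hard} constructs the control problems. Section~\ref{sec:alg} gives the matching algorithms, and Section~\ref{sec:conc} concludes.

\section{Related Work}

When the controller observes the cells of the abstraction itself, reach-avoid synthesis is a finite game of perfect information and takes polynomial time; see, e.g.,~\cite{reissig}. Refining the abstraction while keeping the table fixed makes it a search for a memoryless strategy under partial observation. Such problems are NP-hard on arbitrary transition graphs~\cite{littman,cks,asadi} and have been attacked with SAT solvers~\cite{ccd}. Lemma~\ref{lem:fine} lays out on a grid the standard reduction from this literature, in which one trajectory checks each clause. No running time bounds are given in~\cite{huang}.

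Exponents of the form $N^{1-1/n}$ are optimal under ETH for many geometric problems~\cite{ms,deberg}. Our Lemma~\ref{lem:route} is a simple bounded-congestion form of the cube wiring theorem of de Berg et al.~\cite{deberg}. Wiring a formula directly gives the exponent $N^{1-1/n}$, without the logarithm.

Lower bounds of the form $2^{\Omega(t\log t)}$ were developed by Lokshtanov, Marx and Saurabh~\cite{lms}. The idea of packing logarithmically many bits into one variable is taken from that work and from~\cite{cygan}. The closest result to ours is that of Bonamy et al.~\cite{bonamy}. Using permutation constraints, they prove that directed feedback vertex set has complexity $2^{\Theta(t\log t)}$ in the treewidth $t$ under ETH. They also solve it in time $2^{O(\sqrt\nu)}$ on planar digraphs with $\nu$ vertices. Dabrowski et al.~\cite{djoo} prove superexponential bounds for difference logic in terms of the number of variables, and use Sidon sets, as we do in Section~\ref{sec:hard}. These lower bounds do not confine the instance to a grid whose cross-section is of the order of the parameter. Proposition~\ref{prop:graph} does, and as a by-product it strengthens the lower bound of~\cite{bonamy} (Corollary~\ref{cor:dfvs}).

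Our algorithm without the logarithm adapts the determinant method of Bodlaender et al.~\cite{bckn}.

\section{Preliminaries and Background}\label{sec:prelim}

\paragraph*{Notation}
The dimension $n\ge2$ is fixed, and implied constants may depend on it. We write $[K]=\{0,\dots,K-1\}$, $|\cdot|$ for the maximum norm, and $\one$ for the all-ones vector. Two points of $\Z^n$ are \emph{adjacent} if they differ by one in a single coordinate. A line is \emph{vertical} if it is parallel to the last axis. Running times omit factors polynomial in the input length. By the sparsification lemma~\cite{ipz}, ETH implies that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$. We always assume that $m$ is sufficiently large.

\paragraph*{Systems and Tables}
The state space is $\X=[0,L)^n$. The table $\C$ consists of its $N=L^n$ half-open unit cubes, called \emph{cells}. Each cell is divided into $r=q^n$ half-open cubes of side $1/q$, called \emph{pieces}. The input set $\U$ is finite. The dynamics $f(x,u)$ are affine with rational data on each piece, are listed piece by piece, and satisfy the step bound $|f(x,u)-x|\le\rho$. An \emph{$\epsilon$-perturbation} is any map $f'$ with $|f'-f|\le\epsilon$ everywhere; this includes the perturbations of~\cite{huang}.

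The sets $\init$ and $\safe$ are unions of pieces, and $\goal$ is a union of cells. The grid continues outside $\X$, where every piece is unsafe. A table $\vu:\C\to\U$ defines $\post(x)=f(x,\vu(x))$. It \emph{solves} the reach-avoid problem if every trajectory from $\init$ stays in $\safe$ forever and visits $\goal$.

\paragraph*{Synthesis Rules}
For an induction depth $k\ge1$, the problem $\Pi$ asks for $\vu$, a set $\Inv$ and a rank $V:\C\to\mathbb N$ such that:

\smallskip
\begin{tabular}{@{}ll}
R1--R3: & $\init\subseteq\Inv$, $\post(\Inv)\subseteq\Inv$, $\Inv\subseteq\safe$;\\
R4: & $V(C)=0$ if and only if $C\subseteq\goal$;\\
R5: & $V(\post(x))\le V(x)$ for $x\in\Inv$;\\
R6: & $V(\post^k(x))<V(x)$ for $x\in\Inv\setminus\goal$.
\end{tabular}
\smallskip

\noindent In~\cite{huang}, R5 and R6 are imposed only on cells contained in $\Inv$. We impose them on all of $\Inv$, as a proof of progress requires. Theorem~\ref{thm:hard} holds for either version.

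In the \emph{strengthened} problem $\Pi^s$, the set $\Inv$ is a union of pieces and each image is replaced by the union of the pieces that meet it. The \emph{weakened} problem $\Pi^w$ uses the pieces contained in the image instead. In both, we read R5 and R6 as comparing a piece of $\Inv$ with the pieces of its approximate image, with $V$ still constant on cells. If every input translates every piece onto a piece, then $\Pi$, $\Pi^s$ and $\Pi^w$ are equisatisfiable. Indeed, $\Inv$ can be shrunk to the reachable set, which is a union of pieces, and both approximations are then exact.

\section{Acyclicity Constraints on a Grid}\label{sec:acyc}

\subsection{Routing}

\begin{lemma}\label{lem:route}
Suppose we are given pairs of points of $[K]^n$, with at most $c$ endpoints on each vertical line, counted with multiplicity. In polynomial time we can join each pair by a walk of $2n-1$ straight, possibly trivial, segments along the axes $n,\dots,2,1,2,\dots,n$, so that every point lies on at most $(4^n-1)c/3$ segments.
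\end{lemma}
\begin{proof}
We use induction on the dimension; dimension one is immediate. A \emph{sheet} is a set of points with given first $n-2$ coordinates, so it contains at most $cK$ endpoints. Greedily color the pairs with colors in $[2cK]$ so that pairs with endpoints in a common sheet get different colors. Move both endpoints of each pair vertically to the height given by its color modulo $K$. Every point lies on at most $c$ of these segments.

A line parallel to axis $n-1$ lies in one sheet and at one height. It therefore receives endpoints of at most $2c$ pairs. Apply the induction hypothesis at each height with $4c$ in place of $c$. The total is $c+(4^{n-1}-1)4c/3=(4^n-1)c/3$.
\end{proof}

\subsection{Logarithmically Many Bits per Wire}

\begin{definition}
A \emph{labeled digraph} is a loop-free digraph with all out-degrees in $\{1,2\}$, some of whose nodes are labeled by a Boolean literal. An assignment \emph{breaks} it if every directed cycle contains a node with a true label. A \emph{$K$-layout} places its nodes and variables in $[K]^n$, with $O(1)$ at each point, so that the ends of each arc are at equal or adjacent points, and so are each labeled node and its variable.
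\end{definition}

\begin{prop}\label{prop:graph}
From a 3-CNF formula $\varphi$ with $m$ clauses we can compute in polynomial time a labeled digraph $G$ with a $K$-layout, such that $G$ can be broken if and only if $\varphi$ is satisfiable. We can require either of the following:
\begin{itemize}
\item[(a)] $K^{n-1}=O(m)$, and all out-degrees are one;
\item[(b)] $K^{n-1}=\Theta(m/\log m)$, and along every directed cycle there is a walk of at least $K^{3/5}$ steps that meets only nodes of out-degree one.
\end{itemize}
\end{prop}
\begin{proof}
Assume that each clause has three literals, possibly repeated. Give every occurrence its own variable, and chain the occurrences of each original variable by equalities. Each variable now lies in one clause and at most two equalities. Represent each clause by a directed triangle labeled by its literals.

For the moment we allow equalities as side constraints, called \emph{ties}, and we allow arcs and ties of any length. Suppose they have been routed with $O(1)$ segments through each point. We then subdivide each arc by unlabeled nodes along its route, and each tie by fresh variables. Finally we replace each tie $y=y'$ by two new 2-cycles, labeled $(y,\neg y')$ and $(\neg y,y')$. This gives a layout of an equivalent instance without ties.

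For (a), treat all equalities as ties. Put the $3m$ nodes, each with its variable, on distinct vertical lines, and apply Lemma~\ref{lem:route}. The proof of (b) has four steps.

\emph{Packets.} Let $w$ be the largest power of two with $w^{8n}\le m$, so that $\log w=\Theta(\log m)$. Put
\[
h=w^3,\qquad g=h^n,\qquad p=\lceil m/(g\log m)\rceil .
\]
Divide the clauses, with their variables, into $g$ groups of at most $\lceil m/g\rceil$ clauses. Equalities inside a group become ties. For each two groups, divide the equalities between them into \emph{packets} of $w\log_2w$, repeating an equality to fill the last packet. Since $g^2w\log m=o(m)$, the number of packets involving any one group is at most
\[
\frac{6\lceil m/g\rceil}{w\log_2w}+g=O(p/w).
\]
A packet asserts $\mathbf y=\mathbf y'$, where $\mathbf y,\mathbf y'\in[w]^w$ are read in binary from variables of the two groups. We enforce the coordinatewise inequalities $\mathbf y\le\mathbf y'$ and $\mathbf y'\le\mathbf y$ separately.

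\emph{Comparators.} To enforce $\mathbf y\le\mathbf y'$, create nodes $a_i,b_j$ in the group of $\mathbf y$ and nodes $a'_i,b'_j$ in the group of $\mathbf y'$, for $i\in[w]$ and $1\le j<w$. For all such $i,j$ add:
\begin{itemize}
\item a path from $a_i$ to $b_j$ through $\log_2w$ new nodes, whose labels are all false exactly when $y_i=j$;
\item for each $j'\in[j]$, a path from $b'_j$ to $a'_i$ through $\log_2w$ new nodes, whose labels are all false exactly when $y'_i=j'$.
\end{itemize}
Also add the $2w-1$ \emph{long arcs} $b_j\to b'_j$ and $a'_i\to a_i$.

Delete the nodes with true labels. A single round trip then leads from $a_i$ to $a_{i'}$ exactly when $y'_{i'}<y_i$. If $y'_i<y_i$ for some $i$, there is a cycle. If $\mathbf y\le\mathbf y'$, every round trip has $y_{i'}\le y'_{i'}<y_i$, so there is none. Thus the comparator is broken exactly when $\mathbf y\le\mathbf y'$.

\emph{Degrees.} Replace large out-degrees and in-degrees by binary trees of unlabeled nodes. Give each labeled node of a comparator a private copy of its variable, and chain each variable to its copies by ties. All these ties stay inside groups. Every node, together with its variable, now meets $O(1)$ arcs and ties.

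Call the ends of long arcs \emph{ports}. A comparator has $O(w^3\log w)$ nodes and $O(w)$ ports, and $m/g=O(p\log w)$. Hence, for an integer constant $c$, each group has at most $cph$ nodes and at most $cp$ ports.

\emph{Placement.} Let $\ell=\lceil(cph)^{1/(n-1)}\rceil$ and $K=2h\ell$. Then
\[
K^{n-1}=\Theta(h^np)=\Theta(m/\log m).
\]
Index the groups by $z\in[h]^n$, and give group $z$ the cube $2\ell z+[\ell]^n$. Number the $\ell^{n-1}\ge cph$ vertical lines in the same way in every cube. Put the nodes of group $z$, each with its variable, on distinct lines of its cube. For the ports use lines with numbers from $cpz_n$ to $cp(z_n+1)-1$.

Lemma~\ref{lem:route}, applied in each cube, routes the arcs and ties inside the groups. Vertically stacked cubes use disjoint sets of lines for their ports, so each vertical line of $[K]^n$ contains at most one port. One more application of the lemma, to the whole grid, routes the long arcs.

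The triangles and the 2-cycles have only nodes of out-degree one, so we can walk around them indefinitely. Every other cycle contains a long arc, which has at least $\ell$ subdivision nodes. For large $m$ we have $K\ge m^{1/n}$, hence $h\le K^{3/8}$ and $\ell\ge K^{5/8}/2\ge K^{3/5}+1$.
\end{proof}

The following consequence is not used later. For $n=2$ it shows that the planar bound of~\cite{bonamy} fails, under ETH, once local crossings are allowed.

\begin{corollary}\label{cor:dfvs}
For a suitable constant $c$, consider $\nu$-vertex digraphs placed in $\Z^n$ with at most $c$ vertices per point and with arcs only between equal or adjacent points. Under ETH, a minimum feedback vertex set of such a digraph cannot be found in time $2^{o(\nu^{1-1/n}\log\nu)}$.
\end{corollary}
\begin{proof}
Take $G$ from (b). Add nodes $y,\neg y$ at the point of each variable $y$, and a node $\bar v$ at the point of each labeled node $v$. Use 2-cycles to join $y$ with $\neg y$, $v$ with $\bar v$, and $\bar v$ with the literal that labels $v$. The 2-cycles of the first two kinds are disjoint; let $t$ be their number.

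A feedback set of size $t$ consists of one node from each of them. Declare its literals true. If it contains $v$, it omits $\bar v$ and so contains the label of $v$. Thus the assignment breaks $G$. Conversely, given a breaking assignment, delete the true literals, the nodes with true labels, and $\bar v$ for all other labeled $v$. The surviving new nodes are isolated, so this is a feedback set of size $t$. Finally, $\nu=O(K^n)$ gives $\nu^{1-1/n}\log\nu=O(m)$.
\end{proof}

\section{Hard Instances for Synthesis}\label{sec:hard}

\subsection{The Single Integrator}

We turn a labeled digraph $G$ from Proposition~\ref{prop:graph} into a problem for $f(x,u)=x+u$, with an input set that does not depend on $G$.

Subdivide every arc once more, placing the new node with its tail. For each variable $y$ add two \emph{sinks} $s_y,s'_y$ at the point of $y$, each the successor of the other. Nodes, variables and sinks are called \emph{sites}. The \emph{targets} of a node or sink are its successors and, if it is labeled, its variable. The target of a variable $y$ is $s_y$.

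Color the sites with $O(1)$ colors so that distinct sites at equal or adjacent points have different colors. The \emph{type} of a site records its color, its kind, the sign of its label, and the role, color and relative grid position of each target. Number the possible types $1,\dots,T$, where $T$ depends only on $n$. Put $D=64\cdot2^T$ and $L=DK$. A site $s$ of type $\tau(s)$ at the point $z_s$ receives the \emph{block}
\[
B_s=o_s+[0,2)^n,\qquad o_s=Dz_s+16\cdot2^{\tau(s)}e_1,
\]
where $e_1$ is the first unit vector. The $o_s$ are distinct points of $16\Z^n$. The cells of $B_s$ are $C_s^\alpha=o_s+\alpha+[0,1)^n$ for $\alpha\in\{0,1\}^n$. Let $\safe$ be the union of all blocks, $\init$ that of the node blocks, and $\goal$ that of the sink blocks.

The following inputs are the \emph{moves} of the cell $C_s^\alpha$.
\begin{itemize}
\item A cell of a node or sink can \emph{follow}, with input $o_t-o_s-\alpha+\frac12\one$. Here $t$ is the successor of $s$, or successor number $\alpha_1$ if there are two. The image is $o_t+[\frac12,\frac32)^n$.
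\item A cell of a node labeled $y$ or $\neg y$ can also \emph{exit}, with input $o_y-o_s-\alpha+\theta\one$. Here $\theta=\frac14$ for $y$ and $\theta=\frac34$ for $\neg y$. The image is $o_y+[\theta,\theta+1)^n$.
\item A cell of a variable $y$ can \emph{release}, with either of the inputs $o_{s_y}-o_y\pm\frac12\one$.
\end{itemize}
A move from type $\tau$ to a target of type $\tau'$ has the form
\begin{equation}\label{eq:move}
u=D\omega+16(2^{\tau'}-2^\tau)e_1+\xi,\qquad|\xi|<1 .
\end{equation}
The relative position $\omega$, the vector $\xi$ and the color of $\tau'$ are determined by $\tau$, $\alpha$ and the choice of move. Let $\U_n\subset\frac14\Z^n$ consist of the vectors~\eqref{eq:move} for all such choices and all types $\tau'$ of the required color. This set is finite and depends only on $n$. We always have $\tau'\ne\tau$, since their colors differ.

\begin{lemma}\label{lem:forced}
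Suppose that $\vu:\C\to\U_n$ keeps all trajectories from $\init$ safe for some $1/20$-perturbation of the integrator. If $G$ cannot be broken, then it has a cycle $\Gamma$ such that every cell in every block of $\Gamma$ uses its follow move.
\end{lemma}
\begin{proof}
Suppose the input~\eqref{eq:move} sends a point of $B_s$ into $B_t$. The vector $o_t-o_s-(u-\xi)$ lies in $16\Z^n$ and has norm less than $4$, so it is zero. That is,
\[
D(z_t-z_s-\omega)=16\bigl(2^{\tau'}+2^{\tau(s)}-2^{\tau}-2^{\tau(t)}\bigr)e_1 .
\]
The right side has norm less than $D$, so both sides vanish. A sum of two powers of two determines its summands. As $\tau\ne\tau'$, we get $\tau=\tau(s)$ and $\tau'=\tau(t)$. Thus $t$ has the position and color of the intended target of $s$, and $u$ is a move of some cell of $B_s$.

Let $s$ be a node, and suppose $C_s^\alpha$ uses a move of $C_s^\beta$ with $\beta\ne\alpha$. In a coordinate where $\alpha$ and $\beta$ differ, the unperturbed image protrudes from the target block by at least $\frac14$. Some point then lands outside this block and too close to it to lie in another. Hence every cell of a node uses one of its own moves.

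Next suppose that a variable $y$ receives exits with both values of $\theta$. Then the system reaches points within $\frac1{20}$ of
\[
o_y+(\tfrac38,\tfrac98,\tfrac78,\dots,\tfrac78)\ \text{ and }\ o_y+(\tfrac78,\tfrac{13}8,\tfrac78,\dots,\tfrac78).
\]
Both lie in $C_y^{(0,1,0,\dots,0)}$, whose input must be a release. Measure coordinates from $o_{s_y}$. With the minus sign, the first point gets first coordinate at most $-\frac18+\frac1{10}<0$. With the plus sign, the second point gets second coordinate at least $\frac{17}8-\frac1{10}>2$. Both outcomes are unsafe.

So we may set $y$ true exactly when it receives an exit with $\theta=\frac14$, and every node with an exiting cell then has a true label. Take for $\Gamma$ a cycle with no true label.
\end{proof}

\begin{theorem}\label{thm:hard}
From a 3-CNF formula $\varphi$ with $m$ clauses we can compute in polynomial time a reach-avoid problem for the integrator with input set $\U_n$. Its sets $\init,\safe,\goal$ are unions of cells, it has $N^{1-1/n}\log N=\Theta(m)$, and the following hold.
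\begin{itemize}
\item[(i)] If $\varphi$ is satisfiable, one triple $\vu,\Inv,V$ satisfies $\Pi$ for all $k$ and all $1/20$-perturbations. The table $\vu$ solves the problem for~\eqref{eq:int} under all disturbances with $\delta\le1/20$.
\item[(ii)] Otherwise, $\Pi$ is unsatisfiable for every $k\le\sqrt L$ and every $1/20$-perturbation. For every $\delta>0$, each table fails for~\eqref{eq:int} under some disturbance.
\end{itemize}
\end{theorem}
In particular, for $k\le\sqrt L$ the instances are robust modulo the templates in the sense of~\cite{huang}, with $\epsilon=1/20$.
\begin{proof}
Apply the construction to the digraph of Proposition~\ref{prop:graph}(b). The size estimate follows from $L=DK$.

\emph{(i)} Fix a breaking assignment. Cells of nodes with true labels exit, and cells of all other nodes and of sinks follow. A true variable $y$ releases with the plus sign, and we put $\theta_y=\frac14$. A false variable releases with the minus sign, and we put $\theta_y=\frac34$. The remaining entries of $\vu$ are arbitrary. Let $\Inv$ consist of the node and sink blocks and the cubes $o_y+\theta_y\one+[-\frac1{20},\frac{21}{20}]^n$.

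With any error of norm at most $\frac1{20}$, a follow move lands in its target block and an exit lands in the cube of its variable. A release from that cube lands in $o_{s_y}+[\frac3{20},\frac{37}{20}]^n$. This proves R1--R3.

Give rank $0$ to sinks, rank $1$ to variables and unsafe cells, and rank $2$ to nodes with true labels. Give any other node rank $3$ plus the length of the longest path from it that avoids true labels. This length is finite because $G$ is broken. Whatever the errors, $\goal$ is invariant and every step from $\Inv\setminus\goal$ lowers the rank. Both claims follow.

\emph{(ii)} Suppose that $\Pi$ holds for some perturbation. By R1--R3, Lemma~\ref{lem:forced} gives a cycle $\Gamma$. Let $Z$ be the set of cells in its blocks whose follow move leads to the next block of $\Gamma$. Each block of $\Gamma$ has a cell in $Z$, and a block of out-degree one has all its cells in $Z$.

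The perturbed image of a cell in $Z$ lies in the next block and meets all cells of that block. Going around $\Gamma$, we see from R5 that $V$ is constant on $Z$. Since $k\le\sqrt{DK}\le K^{3/5}$, there is a $k$-step walk along $\Gamma$ through nodes of out-degree one. A point in its first block is in its last block after $k$ steps, with the same rank. This contradicts R6. We have used R5 and R6 only on cells contained in $\init$, so the argument also refutes the rules as stated in~\cite{huang}.

Now suppose that a table succeeds under all disturbances, where we may assume $0<\delta\le\frac1{20}$. It is safe without disturbance, so we again obtain $\Gamma$ and $Z$. By the last subdivision, $\Gamma$ alternates between old nodes and new nodes of out-degree one. For each old node $v$ on $\Gamma$, choose $C_v^\beta\in Z$ and put
\[
x_v=o_v+\one+\tfrac\delta2(2\beta-\one)\in C_v^\beta .
\]
One undisturbed step takes $x_v$ to cell $\one-\beta$ of the next block. The second step leads to the next old node $v'$. In the two steps, the position relative to the block changes by
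\[
(\tfrac12\one-\beta)+(\tfrac12\one-(\one-\beta))=0 .
\]
The resulting point is therefore within $\delta$ of $x_{v'}$, and a disturbance in the second step can move it to $x_{v'}$. Repeating this gives a trajectory from $\init$ that never reaches $\goal$.
\end{proof}

\subsection{Fine Partitions}

With many pieces per cell, many trajectories can share a cell. We have to arrange them so that they can also share its rank.

\begin{lemma}\label{lem:fine}
There are constants $c,\rho$ with the following property. Let $\varphi$ have $m$ clauses, and let $L$ and $q\ge4$ satisfy $\min\{N,rN^{1-1/n}\}\ge cm$. In time polynomial in $L$ and $q$ we can compute an instance with $\U=\{0,1\}$ and step bound $\rho$, in which inputs translate pieces onto pieces, such that for each $k$ the problem $\Pi$ is satisfiable if and only if $\varphi$ is.
\end{lemma}
\begin{proof}
Separate the occurrences as in Proposition~\ref{prop:graph}, and write each equality as two clauses. Each of the $3m$ variables lies in at most five clauses and shares clauses with at most four other variables. Color the variables with $1,\dots,5$ so that the colors in each clause differ, and list each clause by increasing color.

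Divide the table into cubes of a constant side $D'$, indexed by $[K]^n$ with $K=\lfloor L/D'\rfloor$, ignoring leftover cells. If $c$ is large in terms of $D'$, then $3m\le\min\{K^n,rK^{n-1}\}$. So we can put the variables at distinct points, with at most $r$ on each vertical line. Use Lemma~\ref{lem:route} to join the variables of consecutive literals in each clause. Each point lies on at most $10\cdot4^nr$ segments.

The \emph{class} $(\gamma,j,\pm)$ of a segment consists of the color of the variable where its walk starts, its index $j\ge1$ in that walk, and its direction ($+$ for a trivial segment). In each cube reserve $10\cdot4^n$ cells per class, one variable cell, one goal cell and one unsafe cell. This determines $D'$. Give each segment a private piece at each of its points, in a cell of its class. Give each literal occurrence a private piece in the cell of its variable. The pieces of a clause now form a sequence, and $\init$ consists of the first pieces of these sequences. All cells except the reserved unsafe ones are safe.

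Both inputs translate a segment piece onto the next piece of its sequence. At a literal piece, read the input as the value of the variable. If the literal is true, translate the piece onto a piece of the goal cell in the same cube. Otherwise translate it onto the next piece of the sequence or, after the last literal, onto a piece of the unsafe cell. All other pieces stay fixed. These maps have the affine form $x+ub+b'$ and steps of length at most $2D'$.

A table is safe exactly when its entries in the variable cells satisfy every clause. It remains to rank a safe table. Give a variable cell of color $\gamma$ the key $(\gamma,0,0)$. Give a cell of class $(\gamma,j,\pm)$ in cube $z$ the key $(\gamma,j,\pm z_i)$, where $i$ is the axis of segment $j$. Keys strictly increase in lexicographic order along every sequence. Let $V$ be a positive, strictly decreasing function of the key, with $V=0$ on goal cells and $V=1$ on the remaining cells. With $\Inv$ the reachable set, R1--R6 hold.
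\end{proof}

\section{Optimal Synthesis Algorithms}\label{sec:alg}

Number the cells lexicographically. Cells at distance $O(1)$ then have numbers that differ by $O(N^{1-1/n})$. We use a standard sweep.

\begin{lemma}\label{lem:sweep}
Let each cell carry one of $A$ symbols. Suppose the weight of a labeling is a product of polynomially many factors in $\{-1,0,1\}$, each computable in polynomial time from $b$ consecutive symbols. Then the total weight of all labelings is computable in time $A^{O(b)}$.
\end{lemma}
\begin{proof}
Process the cells in order. For each choice of the last $b$ symbols, store the sum, over all earlier symbols, of the product of the factors completed so far. Each entry is obtained from at most $A$ previous entries and has $O(N\log A)$ bits.
\end{proof}

The algorithms below decide existence. They yield a solution by fixing its entries one at a time.

\subsection{Strengthened and Weakened Rules}

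Call a function $q(L)$ \emph{regular} if its values are positive multiples of $4$, it is polynomially bounded and computable in time polynomial in $L$, and $q(L)\le q(L+1)\le2q(L)$. Examples are $q=4$ and $q=4\lceil L^\gamma\rceil$ for rational $\gamma\in(0,1]$.

\begin{theorem}\label{thm:round}
Fix $n\ge2$, $k\ge1$, and bounds on $\rho$ and $|\U|$. Let $E$ be as in~\eqref{eq:E}. Then $\Pi^s$ and $\Pi^w$ can be decided in time $2^{O(E)}$. If the bounds are large enough in terms of $n$, then for every regular $q=q(L)$ neither problem can be decided in time $2^{o(E)}$, unless ETH fails.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Only the order of the ranks and their vanishing matter, so we may assume $V\le N$. Let the symbol of a cell consist of its input, its rank and the set of its pieces in $\Inv$. Then $A=|\U|(N+1)2^r$. Each rule, applied at one piece, involves only cells at distance $O(1)$. It can be evaluated in polynomial time, since it concerns polynomially many polyhedra in fixed dimension. Lemma~\ref{lem:sweep} gives the exponent $O(N^{1-1/n}(r+\log N))$.

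Alternatively, try all $|\U|^N$ tables. For each, compute by iteration the least $\Inv$ that satisfies R1 and R2. This choice imposes the fewest constraints. Check R3, and solve R4--R6 as a system of difference constraints in polynomial time.

\emph{Lower bound.} Put $E_1=N^{1-1/n}\log N$ and $E_2=\min\{N,rN^{1-1/n}\}$, so that $E\le E_1+E_2$. Given $\varphi$ and a large constant $c$, take the least $L$ with $E\ge2cm$. By regularity, $E=O(m)$ and the number of pieces is polynomial in $m$.

If $E_2\ge cm$, use Lemma~\ref{lem:fine}. Otherwise $E_1\ge cm$, and we pad the instance of Theorem~\ref{thm:hard} to side $L$ with unsafe cells. Its inputs translate pieces onto pieces because $4$ divides $q$. In both cases $\Pi^s$ and $\Pi^w$ are satisfiable exactly when $\varphi$ is. Time $2^{o(E)}$ would therefore contradict ETH.
\end{proof}

\subsection{Synthesis Without Templates}

\begin{theorem}\label{thm:free}
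Fix $n\ge2$, $q$, a finite set $\U\subset\frac1q\Z^n$ and a nonnegative $\delta\in\frac1q\Z$. Let $W=\{d\in\frac1q\Z^n:|d|\le\delta\}$. Consider the existence of a table that solves the reach-avoid problem for~\eqref{eq:int}.
\begin{itemize}
\item[(i)] If the table must succeed under all disturbances, existence can be decided in time $2^{O(N^{1-1/n}\log N)}$.
\item[(ii)] If the $d_t$ are independent and uniform on $W$, and the table must succeed with probability one from every initial state, existence can be decided deterministically in time $2^{O(N^{1-1/n})}$. This includes the undisturbed case $\delta=0$.
\end{itemize}
For $\U=\U_n$, under ETH, $O$ cannot be replaced by $o$ in (i) when $0<\delta\le\frac1{20}$, or in (ii) when $0\le\delta\le\frac1{20}$.
\end{theorem}
\begin{proof}
For a piece $P$, let $\Delta(P)=\{P+\vu(P)+d:d\in W\}$. Every disturbed step from $P$ ends in a piece of $\Delta(P)$. Conversely, every $\Delta$-path is realized from each point of its first piece by disturbances in $W$. So it suffices to study this finite graph. Call $(\vu,\Inv,S)$ \emph{closed} if $\Inv$ and $S$ are unions of pieces with
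\begin{gather*}
\init\subseteq\Inv\subseteq\safe,\qquad\Delta(\Inv)\subseteq\Inv,\\
\init\setminus\goal\subseteq S\subseteq\Inv\setminus\goal,\quad\Delta(S)\subseteq S\cup\goal .
\end{gather*}
For a safe table, the least such $S$ consists of the pieces reachable before any visit to $\goal$.

\emph{Algorithm for (i).} A table succeeds exactly when it belongs to a closed triple with no $\Delta$-cycle in $S$. Equivalently, the pieces of $S$ have ranks in $[rN]$ that decrease along the arcs inside $S$. Apply Lemma~\ref{lem:sweep} with $A=N^{O(1)}$.

\emph{Algorithm for (ii).} The pieces form a finite Markov chain. A table succeeds exactly when it belongs to a closed triple in which every piece of $S$ has a path to $\goal$. Equivalently, we can choose a successor $F(P)\in\Delta(P)$ for each piece of $S$ so that $F$ has no cycle. We count the quadruples $(\vu,\Inv,S,F)$ with this property.

The sets $Z$ of pieces of $S$ that $F$ permutes are the unions of cycles of $F$. If $\kappa(Z)$ is the number of cycles in $Z$, then
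\[
\sum_Z(-1)^{\kappa(Z)}=
\begin{cases}1&\text{if $F$ has no cycle,}\\0&\text{otherwise.}\end{cases}
\]
Order the pieces consistently with the cells. The two usual formulas for the sign of a permutation give
\[
(-1)^{\kappa(Z)}=(-1)^{|Z|}\prod_{\substack{P<P'\text{ in }Z\\F(P)>F(P')}}(-1).
\]
The map $F$ changes the number of a cell by at most some $b=O(N^{1-1/n})$. Hence each inverted pair lies in cells whose numbers differ by at most $2b$. Closedness, the inclusion $F(Z)\subseteq Z$ and injectivity of $F$ on $Z$ are conditions on cells at distance $O(1)$. Recording $\vu,\Inv,S,F,Z$ on one cell needs only $A=O(1)$ symbols. Lemma~\ref{lem:sweep} therefore computes the count in time $2^{O(N^{1-1/n})}$.

\emph{Lower bounds.} The bound for (i) follows from Theorem~\ref{thm:hard}. For (ii), apply the integrator construction to Proposition~\ref{prop:graph}(a), so that $N^{1-1/n}=O(m)$. If $\varphi$ is satisfiable, the proof of Theorem~\ref{thm:hard}(i) gives a successful table. Suppose it is not. A table that is safe with probability one is safe without disturbance, because $0\in W$. Lemma~\ref{lem:forced} then gives a cycle $\Gamma$. All out-degrees are one, so a trajectory that starts in its blocks stays in them forever and misses $\goal$.
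\end{proof}

\section{Conclusion}\label{sec:conc}

On uniform grids with bounded steps and boundedly many inputs, ETH determines the cost of one round of the algorithm of~\cite{huang}, for fixed induction depth and regular refinement, up to a constant factor in the exponent. The better of a sweep and an enumeration of tables attains it. For the integrator with input set $\U_n$, requiring either a rank on the table or tolerance to adversarial disturbances multiplies the optimal exponent by $\log N$.

These are worst-case bounds with large constants, and they do not bound the number of rounds. The set $\U_n$ is designed for the reduction, and its steps pass over unsafe cells, as the discrete-time model allows. We do not know whether the logarithm persists when the input set is a box, or in the plane when the segment between consecutive states must also be safe.

\end{document}
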